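# On the Burden of Detecting the Coverage–Size Conflict in Conformal Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Equalized Coverage and Equalized Set Size generally conflict at the population level. We determine how much data is needed to detect this conflict. With $K$ groups and equally many examples per group, a coverage distortion of size $\eta$ under pooled calibration can be detected from $\Theta(K+\sqrt K/\eta^2)$ examples. A coverage–size conflict of the same size takes $\Theta(K/\eta+K/(\eta^2\log K))$ examples, and detecting it is as hard as estimating it. With fewer than $c/\eta$ examples per group, conflicting and exactly compatible populations can produce identically distributed data, however many groups there are. Accurate class probabilities lower this barrier but do not remove it, even for the Bayes classifier. We find the minimax rate jointly in the number of groups, the sample size and the probability error. One estimator attains it without knowing that error.

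## 1 Introduction

Conformal prediction (CP) converts a classifier's scores into prediction sets that contain the true label with probability $1-\alpha$ [16]. When the population is divided into groups, one may ask that all groups receive the same coverage, or that they receive sets of the same expected size.

Gao et al. [4] analyze these goals through two population quantities. The spread $\sigma_\Delta$ of the group quantiles forces a floor on the coverage distortion of a pooled threshold. The spread $\sigma_\lambda$ of the set sizes at equal coverage forces a conflict between the two fairness criteria. They propose the heuristic sample size $K\log K/\eta^2$ for resolving a floor of size $\eta$ (their Appendix D.5). They leave a finite-sample theory of the policy-conversion distortions as future work.

We show how far their results can be carried to finite samples. The two quantities play parallel roles in the population theory, but their statistical difficulty is very different. Our contributions are:

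- We show that the pooled floor can be detected with far less data than the heuristic suggests (Theorem 1).
- We construct a coverage–size conflict that leaves no trace in the sample, even when the classifier outputs the true conditional probabilities (Theorem 2).
- We prove matching upper and lower bounds for detecting and estimating the conflict (Theorem 3).

| Effect of size $\eta$ to detect | Necessary and sufficient sample size, up to constants |
|---|---|
| Pooled coverage floor | $K+\sqrt K/\eta^2$ |
| Conflict, calibrated probabilities | $K/\sqrt\eta+K/(\eta\log K)+\sqrt K/\eta^2$ |
| Conflict, general score | $K/\eta+K/(\eta^2\log K)$ |

Section 2 discusses earlier work. Section 3 treats the floor and Section 4 the conflict. Section 5 revisits the diagnostics reported in [4], and Section 6 concludes. All proofs are in Appendix A.

## 2 Related Work

**Equalized Coverage** was proposed by Romano et al. [12], and **Equalized Set Size** by Cresswell et al. [3]. Gao et al. [4] formalize their tension, and a follow-up [5] studies disparities within finer strata. In fairness auditing, Monteiro Paes et al. [10] obtain $\sqrt K$ sample complexity for metrics that are group averages. Our Theorem 1 is a version of that phenomenon with an estimated threshold, and serves as a benchmark. Shi et al. [13] ask when the trade-off curve of a single pair of distributions is testable at all.

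The closest statistical work concerns many units with few observations each. With $K$ units and $m$ observations per unit, the resolution $1/m+1/\sqrt{m\log K}$ appears in learning populations of binomial parameters [14, 15]. Bourarach, Heck and Patilea [1] show that powers of it govern the estimation of the mean and covariance of random quantile functions. They use polynomial debiasing of order statistics and cross-products of half-samples, and our estimator shares both ideas. These estimation bounds do not imply that testing exact homogeneity is hard. Indeed, Theorem 1 shows that for quantiles it is easy. Testing is also known to become as hard as estimation when the null is given enough tolerance [7]. Our null has no tolerance, so the construction must make every group satisfy both fairness criteria exactly.

We also use several classical tools: moment matching [2, 8], the orthogonality of parity to low-degree polynomials [9], random-sign priors [6] and the Jackson kernel. Our first-order correction is modeled on the variational formula for expected shortfall [11].

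## 3 Detecting Pooled Coverage Distortion

### 3.1 Setting

There are $K\ge2$ groups of equal mass and $L\ge 2$ labels. The score $S(x,y)\in[0,1]$ is known, and $\alpha\in(0,1/2)$. We observe $m$ i.i.d. labeled examples from each group, independently across groups, so the total sample size is $n=Km$. For the prediction set $C_t(x)=\{y:S(x,y)\le t\}$, write

$$F_g(t)=\mathbb P\{S(X,Y)\le t\mid G=g\},\qquad \ell_g(t)=\mathbb E[\,|C_t(X)|\mid G=g],\qquad \varepsilon_g(t)=F_g(t)-(1-\alpha).$$

Let $q_g$ be the $(1-\alpha)$-quantile of $F_g$, let $q$ be the pooled quantile, and put $\lambda_g=\ell_g(q_g)$. As in [4],

$$\sigma_\Delta=\mathrm{sd}(q_G),\qquad \sigma_\lambda=\mathrm{sd}(\lambda_G).$$

We use a uniform, two-sided version of the local regularity conditions in [4].

**Assumption 1 (Local regularity).** Each $F_g$ is continuous. On $I_g=[q_g-1/B,\,q_g+1/B]$, both $F_g$ and $\ell_g$ are absolutely continuous, with derivatives in $[1/B,B]$ almost everywhere.

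The ratio $F_g'(t)/\ell_g'(t)\in[0,1]$ is the chance that a candidate label with score $t$ is correct. For the simple score $S=1-\hat p_y(x)$, the classifier claims that this chance is $1-t$.

**Assumption 2 (Probability error $\gamma$).** For every $g$ and almost every $t\in I_g$,
$$\left|F_g'(t)/\ell_g'(t)-(1-t)\right|\le\gamma .$$

For $\gamma\in[0,1]$, let $\mathcal P_\gamma$ be the class of populations, together with their scores, that satisfy both assumptions. At $\gamma=1$, Assumption 2 holds automatically for every score. It holds with $\gamma=0$ for the simple score whenever $\mathbb P(Y=y\mid \hat p_y(X),G)=\hat p_y(X)$ for all $y$.

Throughout, $B\ge B_0(\alpha)\ge1$, where $B_0$ is fixed in Appendix A.2. The constants $c,C$, and those implied by $\lesssim$ and $\asymp$, depend only on $\alpha,L,B$.

**Definition 1.** The *detection radius* $\eta^*(\sigma)$ of a functional $\sigma\ge0$ is the infimum of the $\eta>0$ for which some test satisfies

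$$\sup_{P\in\mathcal P_\gamma:\ \sigma=0}P(\text{reject})+\sup_{P\in\mathcal P_\gamma:\ \sigma\ge\eta}P(\text{accept})\le\tfrac12 .$$

### 3.2 Two Scales Determine the Distortions

**Lemma 1.** Under Assumption 1, for all $t\in[0,1]$,

$$B^{-2}|t-q_g|\le|\varepsilon_g(t)|\le B|t-q_g|,\qquad B^{-2}|t-q_g|\le|\ell_g(t)-\lambda_g|\le LB|t-q_g|. \tag{1}$$

Consequently,
$$\mathbb E[\varepsilon_G(q)^2]\asymp\mathbb E[(\lambda_G-\ell_G(q))^2]\asymp\sigma_\Delta^2.$$
If thresholds $\tau_g\in[0,1]$ give every group the expected size $\lambda$, then
$$\mathbb E[\varepsilon_G(\tau_G)^2]\asymp\sigma_\lambda^2+(\lambda-\mathbb E\lambda_G)^2 .$$

The lower bounds in the last two displays correspond to Theorem 2 and Corollaries 1–2 of [4]. The pooled floor and the size cost of leaving pooled calibration are therefore equivalent to $\sigma_\Delta$. The coverage cost of equalizing sizes at their mean is equivalent to $\sigma_\lambda$. By (1), group-wise thresholds can meet both fairness criteria if and only if $\sigma_\lambda=0$.

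Our rates are expressed through

$$\rho=\frac1{K^{1/4}\sqrt m},\qquad \delta=\frac1m+\frac1{\sqrt{m\log K}} .$$

**Theorem 1 (Detection of the pooled floor).** For all $K\ge2$, $m\ge3$ and $\gamma\in[0,1]$, we have $\eta^*(\sigma_\Delta)\asymp\rho$.

**Take-away.** Evidence for the floor accumulates across groups. Given enough groups, three examples from each detect an arbitrarily small floor.

## 4 Detecting the Coverage–Size Conflict

### 4.1 A Conflict That Leaves No Trace

For the conflict, more groups cannot make up for small groups.

**Theorem 2 (Exact indistinguishability).** For all $K\ge2$, $m\ge1$ and $\gamma\in[0,1]$, there are two priors on $\mathcal P_\gamma$ such that:

1. Under the first, $\sigma_\lambda=0$ always.
2. Under the second, $\sigma_\lambda\ge c(\gamma/m+1/m^2)$ always.
3. The full sample of covariates, labels and group memberships has the same law under both.

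The construction uses two labels and the simple score. When $\gamma=0$, the classifier outputs the true conditional probabilities.

We build a one-parameter family of group distributions whose density is quadratic in the parameter. Along a grid of parameter values, $\lambda_g$ alternates exactly between two numbers. The likelihood of $m$ examples is a polynomial of degree at most $2m$, which is too low to reveal the parity of the grid point.

**Take-away.** Below this scale, no test has worst-case power above its level, whatever the number of groups.

### 4.2 The Sharp Rate

Let $R^*=\inf_{\hat\sigma}\sup_{P\in\mathcal P_\gamma}\mathbb E|\hat\sigma-\sigma_\lambda|$ be the minimax estimation risk.

**Theorem 3 (Detection and estimation of the conflict).** For all $K\ge2$, $m\ge1$ and $\gamma\in[0,1]$,

$$\eta^*(\sigma_\lambda)\ \asymp\ R^*\ \asymp\ \gamma\delta+\delta^2+\rho .$$

A single estimator, which does not use $\gamma$, attains this rate for every $\gamma$.

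The estimator starts from an ordinary group-wise conformal threshold. It corrects the resulting set size using the exchange rate $1/(1-t)$ between size and coverage that the classifier claims. It then applies a signed weight whose mean concentrates on thresholds with coverage within order $\delta$ of $1-\alpha$.

Solving for $m$ gives the sample complexity.

**Corollary 1 (Sample size).** For $0<\eta\le c$, the least $n=Km$ that detects $\sigma_\lambda\ge\eta$, or estimates $\sigma_\lambda$ to accuracy $\eta$, has order

$$\frac{\sqrt K}{\eta^2}+K\Big(\frac\gamma\eta+\frac1{\sqrt\eta}\Big)+\frac K{\log K}\Big(\frac{\gamma^2}{\eta^2}+\frac1\eta\Big).$$

**Take-away.** For general scores, no method detects the conflict with a saving of more than order $\log^2K$ over the budget $K\log K/\eta^2$. The faster calibrated rate applies as soon as $\gamma\lesssim\sqrt\eta$.

### 4.3 The Role of Unlabeled Data

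The size curves $\ell_g$ depend only on the covariate distributions.

**Corollary 2 (Known size curves).** If the curves $\ell_g$ are known and $m\ge3$, the detection radius of $\sigma_\lambda$ is at most $C\rho$.

Deleting labels cannot help a test. The lower bound in Theorem 3 therefore still holds when $m$ counts labeled and unlabeled examples together.

**Take-away.** The extra difficulty of detecting the conflict can be removed by collecting unlabeled examples alone.

## 5 Implications for Empirical Diagnostics

A nonzero plug-in distortion is not by itself evidence of a population effect. Suppose a fixed threshold covers every group exactly, and groups are weighted by their shares of a test set of size $n_{\rm test}$. By the binomial variance formula, the squared plug-in floor then has mean $K\alpha(1-\alpha)/n_{\rm test}$. The table compares the square root of this quantity with the main-text values in [4], at $\alpha=0.1$.

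| Dataset | $K$ | $n_{\rm test}$ | Reported floor | Noise level |
|---|---|---|---|---|
| Bias in Bios | 2 | 79,397 | 0.0015 | 0.0015 |
| MultiNLI | 10 | 9,824 | 0.0150 | 0.0096 |
| FACET | 4 | 4,122 | 0.0083 | 0.0093 |

Two of the three values are at the noise level. This does not show that those floors vanish, only that these values cannot establish them. The cross-product statistics in Appendix A remove this noise term.

## 6 Conclusion

We determined, up to constants, the smallest pooled floor and the smallest coverage–size conflict that a sample can reveal. The floor becomes easier to detect at a polynomial rate as groups are added. For general scores, the conflict becomes easier only logarithmically, and eventually not at all.

Our results concern disjoint groups of equal mass, balanced sampling, fixed $\alpha$ and locally regular scores. We have not optimized constants or evaluated the estimator numerically. Strongly unequal group sizes, scores with atoms, and the exact value of a finite unlabeled sample remain open.

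## Appendix A: Proofs of Theoretical Results

### A.1 Proof of Lemma 1

On $I_g$, integrate the derivative bounds. Outside $I_g$, monotonicity gives $B^{-2}\le|\varepsilon_g(t)|\le1$ and $B^{-2}\le|\ell_g(t)-\lambda_g|\le L$, while $1/B\le|t-q_g|\le1$. This proves (1).

Write $\varepsilon_g(q)=c_g(q-q_g)$ with $c_g\in[B^{-2},B]$. By continuity, $\sum_g\varepsilon_g(q)=0$, so $q$ minimizes $t\mapsto\sum_gc_g(t-q_g)^2$. Comparing with $t=\mathbb Eq_G$ gives
$$\sigma_\Delta^2\le\mathbb E(q-q_G)^2\le B^3\sigma_\Delta^2.$$
The remaining claims follow from (1) at $t=q$ and at $t=\tau_g$. ∎

### A.2 The Hard Distributions

**Model.** Fix $2<x_0<x_1<1/\alpha$. Within each group, the covariate is $x\in(2,x_1)$ and the label is $y\in\{0,1\}$. The classifier is $\hat p_1(x)=1/x=1-\hat p_0(x)$, with the simple score. Any further labels have probability zero and score one. Consider joint densities

$$p(x,1)=\varphi(x),\qquad p(x,0)=(x-1)\varphi(x)+\zeta(x).$$

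If $\zeta=0$, then $\hat p$ is the true conditional distribution.

At a threshold $t=1-1/z$ with $z\in(2,x_1)$, label 0 is always included, and label 1 is included exactly when $x\le z$. Hence

$$F(t)=1-\int_z^{x_1}\varphi\,dx,\qquad \ell(t)=2-\int_z^{x_1}(x\varphi+\zeta)\,dx. \tag{2}$$

**Base density.** Put $a=\alpha/(x_1-x_0)$. Since $\int_{x_0}^{x_1}ax\,dx<\alpha x_1<1$, we can fix $b>0$ such that $W=[x_0-b,x_0+b]\subset(2,x_1)$ and $\int_{x_0-b}^{x_1}ax\,dx<1$. Let $\varphi_0=a$ on $[x_0-b,x_1)$. On $(2,x_0-b)$, let $\varphi_0$ be the positive constant that makes $\int x\varphi_0=1$. Put $\lambda_*=2-\int_{x_0}^{x_1}ax\,dx$.

**Moving the quantile and the size.** Let $U=(x_0+b,x_1)$. Choose bounded functions $\psi_1,\psi_2$ that vanish on $W$ and satisfy

$$\int_2^{x_1}x\psi_i=0,\qquad \Big(\int_U\psi_1,\int_Ux\psi_1\Big)=(1,0),\qquad \Big(\int_U\psi_2,\int_Ux\psi_2\Big)=(0,1).$$

They can be taken affine on $U$ and constant on $(2,x_0-b)$. For small $s_1,s_2$, take

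$$\varphi=\varphi_0+a(s_1\psi_1+s_2\psi_2),\qquad\zeta=0. \tag{3}$$

This defines a probability density. By (2), its quantile and set size are

$$q_g=1-\frac1{x_0+s_1},\qquad \lambda_g=\lambda_*+a\big(x_0s_1+s_1^2/2-s_2\big). \tag{4}$$

On the parabola $(s_1,s_2)=(\theta,\ x_0\theta+\theta^2/2)$, the quantile moves while the size stays at $\lambda_*$.

**Adding a ripple.** Fix a smooth even function $\omega$ supported in $[-\frac12,\frac12]$, with $\omega(0)>0$ and $|\omega'|,|\omega''|\le a/2$. For an even $N\ge2$ and a spacing $h$ with $Nh\le b/2$, let

$$\Omega(u)=\sum_{0<j<N,\ j\text{ odd}}\omega(u-j),\qquad u(x)=(x-x_0)/h.$$

Define $p_\theta$ by taking (3) on the parabola and making one of two changes, neither of which depends on $\theta$:

- *Type 1:* set $\zeta(x)=\gamma\,\Omega'(u(x))$.
- *Type 2:* add $\Omega''(u(x))$ to $\varphi$, and keep $\zeta=0$.

Both changes are supported in $W$. Since $\Omega'$ vanishes at the integers, for $z=x_0+jh$ with $j\in\{0,\dots,N\}$ we have

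$$\int_z^{x_1}\Omega'(u(x))\,dx=-h\Omega(j),\qquad \int_z^{x_1}\Omega''(u(x))\,dx=0,\qquad \int_z^{x_1}x\,\Omega''(u(x))\,dx=h^2\Omega(j).$$

Taking $j=0$ shows that the total mass is unchanged. By (2) and (4), at $\theta=jh$ the quantile is still $1-1/(x_0+jh)$, and

$$\lambda_g=\begin{cases}\lambda_*,&j\text{ even},\\ \lambda_*+\omega(0)\gamma h,&j\text{ odd, type 1},\\ \lambda_*-\omega(0)h^2,&j\text{ odd, type 2}.\end{cases} \tag{5}$$

**Membership in $\mathcal P_\gamma$.** The function $p_\theta/p_0-1$ vanishes on $W$ and equals $a(s_1\psi_1+s_2\psi_2)/\varphi_0$ elsewhere. So there is $A=A(\alpha)\ge\max(1,1/b)$ such that

$$|p_\theta/p_0-1|\le A|\theta|\quad\text{and}\quad\int p_\theta=1\qquad\text{for all complex }|\theta|\le1. \tag{6}$$

As populations we use only $0\le\theta\le1/(4A)$, for which $p_\theta$ is positive. For $z\in W$, (2) gives
$$F'(t)=z^2\varphi(z),\qquad \ell'(t)=z^2\big(z\varphi(z)+\zeta(z)\big).$$
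On $W$ we have $a/2\le\varphi\le3a/2$ and $|\zeta|\le\gamma a/2$. Both derivatives therefore lie between positive constants depending only on $\alpha$. The quantile corresponds to a $z$ within $b/2$ of $x_0$, so Assumption 1 holds for all $B$ above some $B_0(\alpha)$. Finally,

$$\Big|\frac{F'(t)}{\ell'(t)}-(1-t)\Big|=\frac{|\zeta|}{z(z\varphi+\zeta)}\le\gamma .$$

The same argument places (3) in $\mathcal P_0$ whenever $|s_1|,|s_2|\le c$.

### A.3 Proof of Theorem 2 and of the Lower Bounds in Theorems 1 and 3

Draw $j$ from $\mathrm{Bin}(N,\frac12)$ conditioned to be even, and then draw $m$ examples from $p_{jh}$. Call their law $Q_{\rm even}$, and define $Q_{\rm odd}$ in the same way.

**Lemma 2 (Parity is hidden).** For either type of ripple:

1. If $N=2m+2$ and $h=1/(4AN)$, then $Q_{\rm even}=Q_{\rm odd}$.
2. If $N\le m$ and $h=1/(4A\sqrt{mN})$, then $\mathrm{TV}(Q_{\rm even},Q_{\rm odd})\le2^{-N}$.

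*Proof.* In both cases $Nh\le1/(4A)$, as the construction requires. For $i<N$ we have $\sum_j(-1)^j\binom Njj^i=0$. The two laws of $\theta=jh$ thus share all moments of order below $N$. Expand $p_\theta^{\otimes m}=\sum_{i\le2m}\theta^if_i$, where the $f_i$ are functions of the sample. Part 1 follows because $2m<N$.

For part 2, let $R=A^{-1}\sqrt{N/m}\le1$. For complex $|\theta|=R$, Cauchy–Schwarz and (6) give

$$\|p_\theta^{\otimes m}\|_1\le\Big(1+\int\frac{|p_\theta-p_0|^2}{p_0}\Big)^{m/2}\le(1+N/m)^{m/2}\le e^{N/2}.$$

Cauchy's integral formula yields $\|f_i\|_1\le e^{N/2}R^{-i}$. Both laws of $\theta$ are supported on $[0,R/4]$, so their $i$th moments differ by at most $(R/4)^i$. Therefore
$$\mathrm{TV}(Q_{\rm even},Q_{\rm odd})\le\tfrac12e^{N/2}\sum_{i\ge N}4^{-i}\le2^{-N}.\qquad∎$$

We will use one elementary fact. Suppose $\lceil K/2\rceil$ of $K$ numbers are equal, and each of the others differs from them by at least $\Delta$. The pairwise-difference formula for the variance then gives

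$$\text{variance}\ \ge\ \lfloor K/2\rfloor\lceil K/2\rceil\,\Delta^2/K^2\ \ge\ 2\Delta^2/9. \tag{7}$$

**Proof of Theorem 2.** Choose the indices $j$ independently across groups, from the conditioned binomial laws. Under the first prior, all are even. Under the second, the first $\lfloor K/2\rfloor$ are odd and the rest are even. Use type 1 if $\gamma>h$, and type 2 otherwise.

By (5) and (7), the first prior has $\sigma_\lambda=0$ and the second has $\sigma_\lambda\ge c(\gamma h+h^2)$. With $N$ and $h\asymp1/m$ as in Lemma 2(1), the two sample laws coincide. ∎

**The terms $\gamma\delta+\delta^2$.** If the sample laws under a null prior and an alternative prior are within $1/4$ in total variation, every test has total error at least $3/4$. Let $N$ be the least even integer with $N\ge\log_2(4K)$, so that $N\asymp\log K$.

- If $N>m$, then $\delta\asymp1/m$, and Theorem 2 applies.
- If $N\le m$, use the same priors with the spacing of Lemma 2(2). Then $h\asymp\delta$, and the total variation between the sample laws is at most $K2^{-N}\le1/4$.

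In both cases, $\eta^*(\sigma_\lambda)\gtrsim\gamma\delta+\delta^2$.

**The term $\rho$.** Use (3) without a ripple, and fix $i\in\{1,2\}$. Under the null, every group has $s_1=s_2=0$. Under the alternative, the first $\lfloor K/2\rfloor$ groups instead have $s_i=\pm\eta$, with independent fair signs. By (4) and (7), $\sigma_\Delta\gtrsim\eta$ if $i=1$, and $\sigma_\lambda\gtrsim\eta$ if $i=2$.

The likelihood ratio of one perturbed example is $1\pm\eta a\psi_i/\varphi_0$. Under the null, $a\psi_i/\varphi_0$ has mean zero and a constant variance $\nu$. Each perturbed group therefore satisfies

$$1+\chi^2=\tfrac12\big[(1+\nu\eta^2)^m+(1-\nu\eta^2)^m\big]\le\cosh(m\nu\eta^2)\le e^{m^2\nu^2\eta^4/2}.$$

This quantity multiplies across groups. For $\eta=c\rho$ with $c$ small, the full sample has $\chi^2\le1/4$, and hence $\mathrm{TV}\le1/4$. So $\eta^*(\sigma_\Delta)\gtrsim\rho$ and $\eta^*(\sigma_\lambda)\gtrsim\rho$. ∎

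### A.4 Proof of the Upper Bound in Theorem 1 and of Corollary 2

**Lemma 3 (Cross-product estimate).** Let $H,H'\in\mathbb R^K$ be independent random vectors. Suppose each has independent coordinates, mean $\mu$, and coordinate variances at most $v$. For an orthogonal projection $\Pi$, put
$$s=\|\Pi\mu\|/\sqrt K,\qquad \hat s=\big(\langle\Pi H,H'\rangle/K\big)_+^{1/2}.$$
Then $\mathbb E|\hat s-s|\le3\sqrt v\,K^{-1/4}$.

*Proof.* Write $H=\mu+\xi$ and $H'=\mu+\xi'$. Then $\langle\Pi H,H'\rangle/K=s^2+R_1+R_2$, where $R_1=\langle\Pi\mu,\xi+\xi'\rangle/K$ and $R_2=\langle\Pi\xi,\xi'\rangle/K$. Independence gives
$$\mathbb ER_1^2\le2vs^2/K,\qquad \mathbb ER_2^2\le v^2\|\Pi\|_F^2/K^2\le v^2/K.$$
Now take expectations in $|\hat s-s|\le|R_1|/s+|R_2|^{1/2}$, omitting the first term if $s=0$. ∎

**Theorem 1.** Take three blocks of $k=\lfloor m/3\rfloor$ examples from each group. Let $\hat q$ be the empirical $(1-\alpha)$-quantile of the pooled first blocks. Let $H_g$ and $H_g'$ be the empirical coverages at $\hat q$ on the other two blocks, minus $1-\alpha$.

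Apply Lemma 3 conditionally on $\hat q$, with $\Pi$ the identity. It gives $\mathbb E|\hat s-s|\lesssim\rho$, where $s^2=K^{-1}\sum_g\varepsilon_g(\hat q)^2$. By (1), $s\ge B^{-2}\sigma_\Delta$ for every value of $\hat q$.

If $\sigma_\Delta=0$, then (1) and Hoeffding's inequality give $\mathbb P(|\hat q-q|>t)\le2e^{-cKkt^2}$. In that case
$$\mathbb Es\le B\,\mathbb E|\hat q-q|\lesssim(Kk)^{-1/2}\lesssim\rho.$$
Reject when $\hat s>C_0\rho$. For a large constant $C_0$, Markov's inequality bounds each error probability by $1/4$ against the alternative $\sigma_\Delta\ge2B^2C_0\rho$. ∎

**Corollary 2.** The argument just given uses only that $\varepsilon_g(t)$ lies between two positive constant multiples of $t-q_g$ on $[0,1]$.

In group $g$, replace the score by $\ell_g(S)/L\in[0,1]$. For $|Lt-\lambda_g|<B^{-2}$, the new distribution function is $F_g(\ell_g^{-1}(Lt))$. It equals $1-\alpha$ at $t=\lambda_g/L$, and its difference quotients lie in $[LB^{-2},LB^2]$. By monotonicity, the required two-sided bound extends to $[0,1]$ with other constants. The new quantiles have spread $\sigma_\lambda/L$, so the same test applies. ∎

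### A.5 Proof of the Upper Bound in Theorem 3

Let $k=\lfloor m/8\rfloor$. If $k$ is below a large constant $k_0(\alpha)\ge64$, output zero. This suffices because $\sigma_\lambda\le L$ and $\delta\ge c$. Assume from now on that $k\ge k_0$. In Steps 1–3 we fix a group and use four blocks of $k$ examples.

**Step 1: A corrected set size.** Put $w(t)=1/\max\{1-t,\,1/(2B)\}$ and

$$D_t(x,y)=|C_t(x)|-w(t)\big(\mathbf 1\{S(x,y)\le t\}-(1-\alpha)\big).$$

This function is bounded, and its mean is $D(t)=\ell_g(t)-w(t)\varepsilon_g(t)$. We claim that for $t,t'\in[0,1]$,

$$|D(t)-\lambda_g|\lesssim\gamma|\varepsilon_g(t)|+\varepsilon_g(t)^2,\qquad \mathbb E(D_t-D_{t'})^2\lesssim|\varepsilon_g(t)|+|\varepsilon_g(t')|. \tag{8}$$

Assumption 1 forces $I_g\subset[0,1]$. If $|t-q_g|\le1/(2B)$, it follows that $w(t)=1/(1-t)$, and

$$D(t)-\lambda_g=w(t)\int_{q_g}^t\ell_g'(s)\Big[(1-t)-\frac{F_g'(s)}{\ell_g'(s)}\Big]ds .$$

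The bracket is at most $\gamma+|t-q_g|$ in absolute value, so (1) gives the first bound. For all other $t$, we have $|\varepsilon_g(t)|\ge c$, and boundedness suffices.

For the second bound, the sets $C_t$ are nested and $w$ is bounded and Lipschitz. Hence
$$\mathbb E(D_t-D_{t'})^2\lesssim|\ell_g(t)-\ell_g(t')|+|F_g(t)-F_g(t')|+|t-t'|,$$
and (1) applies again.

**Step 2: A polynomial weight.** Let $T$ and $T'$ be the $j$th smallest scores in blocks 1 and 2, where $j=\lceil(k+1)(1-\alpha)\rceil$. Put $V=\varepsilon_g(T)$ and $V'=\varepsilon_g(T')$. Since $F_g$ is continuous, $F_g(T)\sim\mathrm{Beta}(j,k+1-j)$ for every population. We use two standard properties of this law:

- By Hoeffding's inequality, $\|V\|_p\le C\sqrt{p/k}$ for all $p\ge1$.
- By Stirling's formula, the density of $V$ is at most $C\sqrt k$ everywhere, and at least $c\sqrt k$ on $[-k^{-1/2},k^{-1/2}]$.

Let $d$ be odd with $\sqrt k\le d\le k/4$, and put $r=d^2/k\ge1$. With $P_d$ the Chebyshev polynomial of the first kind, define

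$$J(u)=\Big(\frac{P_d(u)}{du}\Big)^4=\sum_{i\le4d-4}a_iu^i,\qquad Z=\mathbb EJ(V).$$

The number $Z$ is known. The identity $|P_d(\sin\phi)|=|\sin d\phi|$ gives $0\le J(u)\le\min\{1,(du)^{-4}\}$ on $[-1,1]$, and $J(u)\ge(2/\pi)^4$ for $|u|\le1/d$. With the density bounds, this yields

$$Z\gtrsim r^{-1/2},\qquad \frac{\mathbb E[J(V)|V|]}Z\lesssim\frac1d,\qquad \frac{\mathbb E[J(V)V^2]}Z\lesssim\frac1{d^2}. \tag{9}$$

The coefficients of $P_d$ satisfy $t_0=0$, $|t_1|=d$ and $t_{i+2}=\frac{i^2-d^2}{(i+1)(i+2)}t_i$, so $|t_i|\le d^i/i!$. The coefficients of $P_d(u)/(du)$ are thus dominated in absolute value by those of $e^{du}$. It follows that $|a_i|\le(4d)^i/i!$.

On block 3, form the $k$ variables $\mathbf 1\{S_l\le T\}-(1-\alpha)$. Given $T$, they are i.i.d. with mean $V$ and variance at most one. Let $M_i$ be the average of their products over all subsets of size $i$, with $M_0=1$. Set $\hat J=\sum_ia_iM_i$, so that $\mathbb E[\hat J\mid T]=J(V)$.

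Expand each factor around $V$. Products of centered factors over distinct subsets are orthogonal, and $\binom is/\binom ks\le(i/k)^s$. Therefore

$$\mathbb E[M_i^2\mid T]\le\sum_{s=0}^i\binom is^2\binom ks^{-1}V^{2(i-s)}\le\Big(V^2+\frac ik\Big)^i .$$

By Cauchy–Schwarz and the moment bound on $V$, for $i\ge1$,
$$\|M_i(1+\sqrt k|V|)^2\|_2\le\big(C\sqrt{i/k}\big)^i.$$
Minkowski's inequality and $i!\ge(i/e)^i$ now give

$$\big\|\hat J\,(1+\sqrt k|V|)^2\big\|_2\le C+\sum_{i\ge1}\big(C'\sqrt{r/i}\big)^i\le e^{C''r}. \tag{10}$$

For the last step, write the $i$th term as $2^{-i}(4C'^2r/i)^{i/2}$ and use $(x/i)^i\le e^x$.

**Step 3: The estimate for one group.** Let $\hat D(t)$ be the average of $D_t$ over block 4, and set

$$\hat\lambda_g=\hat D(T')+\frac{\hat J}Z\big(\hat D(T)-\hat D(T')\big).$$

The blocks are independent and $\mathbb E\hat J=Z$, so $\mathbb E\hat\lambda_g=\mathbb E[J(V)D(T)]/Z$. By (8) and (9),

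$$|\mathbb E\hat\lambda_g-\lambda_g|\lesssim\gamma/d+1/d^2. \tag{11}$$

For the variance, boundedness of $D_t$ and (8) give $\mathbb E(\hat D(T')-\lambda_g)^2\lesssim1/k$. Next, condition on blocks 1–3 and put $s=|V|+|V'|$. By (8), the conditional second moment of $\hat D(T)-\hat D(T')$ is at most a constant times

$$\gamma^2s^2+s^4+\frac sk\ \lesssim\ \Big(\frac{\gamma^2}k+\frac1{k^{3/2}}\Big)(1+\sqrt k|V|)^4(1+\sqrt k|V'|)^4 .$$

Multiply by $\hat J^2/Z^2$ and take expectations. Since $V'$ is independent of $(V,\hat J)$, (9) and (10) give

$$\mathrm{Var}(\hat\lambda_g)\le\frac Ck+e^{C_1r}\Big(\frac{\gamma^2}k+\frac1{k^{3/2}}\Big), \tag{12}$$

where $C_1$ depends only on $\alpha,L,B$.

**Step 4: Combining the groups.** Put
$$r_0=\max\Big\{1,\ \min\Big\{\frac{\log K}{32C_1},\ \frac k{64}\Big\}\Big\},$$
and let $d$ be the least odd integer with $d\ge\sqrt{kr_0}$. Then $\sqrt k\le d\le2\sqrt{kr_0}\le k/4$, as Step 2 requires. Also $1/d\lesssim\delta$, and $r\le4r_0$ gives $e^{C_1r}\lesssim K^{1/8}$. None of these choices uses $\gamma$.

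From the eight blocks in each group, compute two independent copies $H_g,H_g'$ of $\hat\lambda_g$. Define

$$\hat\sigma=\Big(\frac1K\sum_g(H_g-\bar H)(H_g'-\bar H')\Big)_+^{1/2}.$$

This is the statistic of Lemma 3 with $\Pi$ the centering projection. Its target $s$ differs from $\sigma_\lambda$ by at most the largest bias in (11). Together with (12), this gives

$$\mathbb E|\hat\sigma-\sigma_\lambda|\lesssim\gamma\delta+\delta^2+\rho+\gamma K^{-3/16}m^{-1/2}+K^{-3/16}m^{-3/4}.$$

The fourth term is $\lesssim\gamma/\sqrt{m\log K}\le\gamma\delta$. The fifth is the geometric mean of $\rho$ and $K^{-1/8}/m$, and $K^{-1/8}/m\lesssim\delta^2$. Hence $R^*\lesssim\gamma\delta+\delta^2+\rho$.

Finally, take any estimator with worst-case risk $R$, and reject when it exceeds $\eta/2$. By Markov's inequality, this test has total error at most $4R/\eta$. Thus $\eta^*(\sigma_\lambda)\le8R^*$. Combining this with Appendix A.3,

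$$\gamma\delta+\delta^2+\rho\ \lesssim\ \eta^*(\sigma_\lambda)\ \le\ 8R^*\ \lesssim\ \gamma\delta+\delta^2+\rho .\qquad∎$$
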